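# Optimal Rates for Stochastic Saddle-Point Problems in Every Geometry: Averaging, Stability, and Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of stochastic convex–concave saddle-point problems for every pair of bounded convex strategy sets and every pair of norms. The criterion is the strong duality gap, in which the opponent responds to the realized output. Up to universal constants, its minimax value is the sum of the Rademacher complexities of *linear* losses on the two sets. An optimal algorithm solves the empirical game on minibatches containing a third of the data and averages the solutions. It uses no regularizer, does not know the norms, and has an optimal sub-Gaussian tail. Earlier bounds need either uniform convergence or a geometry that is online learnable. Ours need neither, and they cover games between VC classes and games in some nonreflexive Banach spaces. The result extends to variational inequalities with monotone sample operators. We show that it fails if only the mean operator is monotone.

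## 1 Introduction

This paper concerns the stochastic saddle-point problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y),\qquad F(x,y):=\mathbb E_{z\sim\mathcal D}[f(x,y;z)].
$$

Here $\mathcal X,\mathcal Y$ are convex subsets of normed spaces, and each payoff $f(\cdot,\cdot;z)$ is convex in $x$ and concave in $y$. Worst-group learning, learning under expectation constraints and equilibrium estimation from noisy payoffs all take this form.

A learner knows $f$ and receives i.i.d. examples $z_1,\dots,z_N$ from the unknown law $\mathcal D$. Its output $(\hat x,\hat y)$ is judged by the duality gap

$$
\mathrm{Gap}(\hat x,\hat y):=\sup_{y}F(\hat x,y)-\inf_xF(x,\hat y).
$$

We bound $\mathrm{Err}:=\mathrm{Gap}-\inf\mathrm{Gap}$. By the minimax theorem, $\mathrm{Err}=\mathrm{Gap}$ when one of the sets is weakly compact, as it is in finite dimension. The subtraction lets us also treat infinite-dimensional games that have no value.

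The optimal rate is classical for Euclidean and $\ell_p$ balls. We ask what determines it in a general geometry.

### 1.1 Algorithm and Motivation of Study

*Minibatch saddle-point averaging.* For $B\subseteq[N]$, write

$$
F_B(x,y):=\frac1{|B|}\sum_{i\in B}f(x,y;z_i),\qquad \Psi_B(x):=\sup_yF_B(x,y),\qquad \Psi(x):=\sup_yF(x,y).
$$

> **Algorithm 1: Minibatch Saddle-Point Averaging (MSA)**
>
> **Input:** $N\ge2$ examples and a precision $\eta\ge0$. Set $n=\lfloor (N+1)/3\rfloor$.
>
> **For** each $B\subseteq[N]$ of size $n$, find $(x_B,y_B)\in\mathcal X\times\mathcal Y$ with
> $$\Psi_B(x_B)\le\inf_x\Psi_B(x)+\eta,\qquad \inf_xF_B(x,y_B)\ge\sup_y\inf_xF_B(x,y)-\eta .$$
>
> **Output:** the average $(\hat x,\hat y)$ of the pairs $(x_B,y_B)$.

Any pair with duality gap at most $\eta$ for $F_B$ qualifies. Section 2.3 shows that polynomially many random minibatches suffice.

*Prior results and limitations.* Stochastic mirror descent bounds the gap by the two players' online regret (Nemirovski et al., 2009). This can be far above the cost of learning linear losses from i.i.d. data. For example, take the probability simplex in $\mathbb R^d$ with the Kolmogorov norm

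$$
\|x\|_K:=\max_j\Big|\sum_{i\le j}x_i\Big| .
$$

Linear losses are learnable here at rate $N^{-1/2}$ for every $d$. Thresholds have Littlestone dimension $\lfloor\log_2d\rfloor$, so the average regret is at least of order $\min\{1,\sqrt{\log(d)/N}\}$ (Ben-David et al., 2009).

Uniform convergence does not fill this gap. It fails for Lipschitz convex losses even in Hilbert space, and so does empirical risk minimization (Shalev-Shwartz et al., 2010).

Algorithmic stability readily controls the *weak* gap $\sup_{x,y}\mathbb E[F(\hat x,y)-F(x,\hat y)]$, in which the opponent is fixed before the data are drawn. The weak gap can vanish while the *strong* gap $\mathbb E\,\mathrm{Gap}(\hat x,\hat y)$ stays constant (Bassily et al., 2023). The obstacle to a stability proof is that the best response to a stable output need not be stable.

To our knowledge, it was open whether the strong gap can be driven to zero whenever both players' linear problems are learnable.

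### 1.2 Our Contributions and Main Results

For a bounded convex set $\mathcal K$, define

$$
\mathfrak R_m(\mathcal K):=\sup_{\|g_1\|_*,\dots,\|g_m\|_*\le1}\ \mathbb E_\sigma\sup_{w\in\mathcal K}\frac1m\sum_{i=1}^m\sigma_i\langle g_i,w\rangle ,
$$

where the $\sigma_i$ are independent uniform signs. Let $D_x,D_y$ be the diameters of $\mathcal X,\mathcal Y$. Let $G_x,G_y$ be Lipschitz constants of the noise $f-F$. Set

$$
\Lambda_m:=G_x\mathfrak R_m(\mathcal X)+G_y\mathfrak R_m(\mathcal Y),\qquad M:=G_xD_x+G_yD_y .
$$

We prove the following.

1. **Minimax rate.** In every geometry, the minimax value of $\mathbb E\,\mathrm{Err}$ lies between $\Lambda_N/28$ and $24\Lambda_N$ (Theorems 1 and 2).
2. **Deviation.** At confidence $1-\delta$, MSA has error $O(\Lambda_N+M\sqrt{\log(1/\delta)/N})$. This is optimal, and the algorithm does not depend on $\delta$ (Theorem 3).
3. **Variational inequalities.** The same rates hold when every sample operator is monotone (Theorem 4). If only the mean operator is monotone, every learner can be forced to have constant gap while $\mathfrak R_N\le2/\sqrt N$ (Theorem 5).

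The main new step transfers part of the averaging from the learner to the opponent. Convexity lets us replace $\hat x$ by an average built from only $2n$ examples. Concavity then lets us replace the best response by its conditional mean given those examples. We show that this conditional mean is always stable, because about $n$ examples have been integrated out.

### 1.3 Related Work

*Stochastic optimization.* Mirror-descent methods for stochastic saddle points and variational inequalities were analyzed by Nemirovski et al. (2009) and Juditsky et al. (2011). Optimal online rates are governed by martingale type (Sridharan and Tewari, 2010; Srebro et al., 2011). Sridharan (2012) compared these rates with statistical rates for convex minimization. Carmon et al. (2024) bounded the risk of empirical minimizers in any norm on $\mathbb R^d$ by the linear Rademacher complexity plus $\tilde O(d/N)$. Minimization is the case where $\mathcal Y$ is a point, and there the weak and strong criteria coincide.

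*Stability in minimax problems.* Zhang et al. (2021) and Lei et al. (2021) bound the weak gap by stability. Their strong-gap bounds add smoothness and strong convexity–concavity. Bassily et al. (2023, 2024) obtain nearly optimal strong-gap bounds by recursive regularization, in $\ell_p$ geometries with $1\le p\le2$.

*Averaging over subsamples.* MSA is a form of bagging (Breiman, 1996). Soloff et al. (2024) proved that bagging stabilizes any bounded algorithm in Hilbert space, and in Banach spaces under a covering condition. Our Lemma 2 is a Rademacher version of their principle. Larsen (2023) showed that bagging is an optimal PAC learner. Montasser (2026) and Hanneke and Shaeiri (2026) gave leave-one-out analyses of bagging for adversarially robust classification, which are close to our treatment of the minimizing player. Their adversary acts on each example separately, so a best response to the population objective does not arise.

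### 1.4 Notation and Paper Organization

We write $[m]=\{1,\dots,m\}$ and $z_{1:t}=(z_1,\dots,z_t)$, and $\|\cdot\|_*$ for a dual norm. The letter $C$ denotes a universal constant.

Section 2 gives the results in expectation, Section 3 the deviation bounds, and Section 4 the results on variational inequalities. Sections 5 and 6 contain a comparison and concluding remarks. Full proofs are in the appendices.

## 2 A Minimax Analysis of MSA

### 2.1 Basic Assumptions

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are nonempty, bounded, closed and convex subsets of separable Banach spaces. Each $f(\cdot,\cdot;z)$ is convex–concave, and each $f(x,y;\cdot)$ is integrable. The function $F$ is Lipschitz, with an arbitrary constant.

**Assumption 2.** The noise $\xi:=f-F$ satisfies, for all arguments,

$$
|\xi(x,y;z)-\xi(x',y';z)|\le G_x\|x-x'\|+G_y\|y-y'\| .
$$

If the payoffs themselves are Lipschitz, Assumption 2 holds with twice their constants.

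We take the minibatch solver to be a fixed measurable map that ignores the order of its examples. For $\eta>0$ such a map exists: choose the first qualifying point of a fixed dense sequence. A randomized or order-dependent solver can be replaced by its mean over seeds and orders, which still qualifies by convexity.

### 2.2 Main Results

**Theorem 1.** Under Assumptions 1 and 2, the output of MSA satisfies

$$
\mathbb E\,\mathrm{Err}(\hat x,\hat y)\le 2\eta+6\Lambda_n\le2\eta+24\Lambda_N .
$$

*Proof.* The argument combines two stability estimates, one for averages over minibatches and one for conditional means of the best response. See Appendix A. ∎

**Theorem 2.** Fix $\mathcal X,\mathcal Y,G_x,G_y$ and $N$. There is a linear payoff $f$, satisfying Assumptions 1 and 2 for all $\mathcal D$, such that every learner has $\mathbb E\,\mathrm{Err}\ge\Lambda_N/28$ for some $\mathcal D$.

*Proof.* This is the standard random-sign construction. Appendix B gives the details. ∎

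**Remark 1.** Solving a convex–concave game thus has the same minimax rate as solving two unrelated linear problems. The coupling of the players and the nonlinearity of the payoff cost only a constant factor.

**Remark 2.** MSA does not use the norms or the constants $G_x,G_y$. Theorem 1 therefore holds for the best choice of them.

### 2.3 A Sampled Variant

**Proposition 1.** Suppose also that $F$ is $G_x$-Lipschitz in $x$ and $G_y$-Lipschitz in $y$, and that both spaces have dimension at most $d$. The average of $(x_B,y_B)$ over $T$ independent uniform minibatches has expected error at most

$$
2\eta+24\Lambda_N+M\sqrt{d/T}.
$$

For $T=dN$ this is at most $2\eta+27\Lambda_N$. In Hilbert spaces, $d$ can be replaced by $1$.

*Proof.* See Appendix C. ∎

### 2.4 Results for Banach Spaces and VC Classes

A Banach space has *type* $p$ if $\mathbb E\|\sum_i\sigma_ig_i\|\le K(\sum_i\|g_i\|^p)^{1/p}$ for some $K$ and all finite sequences $(g_i)$.

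**Corollary 1.** Let $\mathcal X=\mathcal Y$ be the unit ball of a separable Banach space $U$, and let $G_x=G_y=1$. The minimax error tends to zero if and only if $U^*$ has type $p$ for some $p>1$. In that case it is $O(N^{-(1-1/p)})$.

Online learnability of the ball requires nontrivial martingale type, which forces reflexivity (Sridharan and Tewari, 2010; Pisier, 1975). There are nonreflexive spaces of nontrivial type (James, 1978), and nontrivial type passes to the dual. So there are spaces in which all these games are learnable although no-regret learning is impossible.

**Corollary 2 (games between VC classes).** Let $\ell(i,j;z)\in\{0,1\}$ be a random payoff on finite action sets. Let $d_1$ be the VC dimension of $\{(j,z)\mapsto\ell(i,j;z)\}_i$, and let $d_2$ be that of $\{(i,z)\mapsto\ell(i,j;z)\}_j$. MSA over mixed strategies satisfies

$$
\mathbb E\,\mathrm{Gap}\le2\eta+C\sqrt{(d_1+d_2)/N}.
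$$

Uniform convergence of the payoff matrix depends on a third class, indexed by pairs $(i,j)$, which can be much more complex. If $z$ ranges over partial matchings on $[m]\times[m]$ and $\ell=\mathbf 1\{(i,j)\in z\}$, then $d_1,d_2\le1$. The class of pairs has VC dimension at least $\lfloor\log_2m\rfloor$.

**Corollary 3 (worst-group robust learning).** Let $\mathcal H$ be a finite class of binary classifiers and $\mathcal C$ a finite class of group indicators, both on a countable domain. Give each input $a$ a nonempty perturbation set $\mathcal U(a)$. For a distribution $x$ on $\mathcal H$ and a target level $\alpha\in[0,1]$, put

$$
\rho(x;a,b):=\sup_{a'\in\mathcal U(a)}\Pr_{h\sim x}[h(a')\ne b],\qquad
\Psi(x):=\max_{c\in\mathcal C}\mathbb E_{(a,b)\sim\mathcal D}\big[c(a)(\rho(x;a,b)-\alpha)\big].
$$

Then MSA satisfies $\mathbb E\Psi(\hat x)-\min\Psi\le2\eta+C\sqrt{(\mathrm{VC}(\mathcal H)+\mathrm{VC}(\mathcal C))/N}$.

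The three corollaries are proved in Appendix C.

## 3 Guarantees with High Probability

**Theorem 3.**

(a) Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\mathrm{Err}(\hat x,\hat y)\le2\eta+24\Lambda_N+17M\sqrt{\frac{\log(1/\delta)}N}.
$$

(b) Fix $\mathcal X,\mathcal Y,G_x,G_y$, and let $e^{-N}\le\delta\le1/1400$. There is a linear payoff satisfying the assumptions such that, for every learner and some $\mathcal D$, with probability greater than $\delta$,

$$
\mathrm{Err}\ge\frac1{112}\Big(\Lambda_N+M\sqrt{\frac{\log(1/\delta)}N}\Big).
$$

*Proof.* For (a), we run the proof of Theorem 1 conditionally on the event that the bound fails. That event is permutation invariant, so the examples remain exchangeable. This device is related to the monitor argument of Bassily et al. (2016). See Appendix A for (a) and Appendix B for (b). ∎

**Remark 3.** The confidence term is added to the complexity term and carries no factor $\log N$. In Corollaries 2 and 3, one simply adds $\log(1/\delta)$ to the sum of the VC dimensions.

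## 4 Extension to Monotone Variational Inequalities

Let $\mathcal W$ be a compact convex set of diameter $D$ in a finite-dimensional normed space. Let $A(w;z)$ be a dual vector, continuous in $w$ and measurable in $z$, with mean $\bar A(w)$. An operator $A$ is *monotone* if $\langle A(w)-A(u),w-u\rangle\ge0$ for all $w,u$. The standard error measure is

$$
\mathrm{Gap}_{\rm VI}(w):=\sup_{u\in\mathcal W}\langle\bar A(u),w-u\rangle .
$$

For each minibatch $B$ of size $n$, let a measurable, order-invariant solver return $w_B\in\mathcal W$ with

$$
\sup_{u\in\mathcal W}\frac1n\sum_{i\in B}\langle A(w_B;z_i),w_B-u\rangle\le\eta .
$$

Such points exist by the Hartman–Stampacchia theorem. Let $\hat w$ be their average.

**Theorem 4.** Suppose that every $A(\cdot;z)$ is monotone and that $\|A\|_*\le G$. Then $\mathbb E\,\mathrm{Gap}_{\rm VI}(\hat w)\le\eta+32G\mathfrak R_N(\mathcal W)$. Moreover, with probability at least $1-\delta$,

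$$
\mathrm{Gap}_{\rm VI}(\hat w)\le\eta+32G\mathfrak R_N(\mathcal W)+17GD\sqrt{\frac{\log(1/\delta)}N}.
$$

*Proof.* We represent each operator by a Lipschitz convex–concave function. See Appendix D.1. ∎

Operators that do not depend on $w$ correspond to linear losses, so Theorems 2 and 3(b) show that these rates are optimal.

Analyses of stochastic approximation need only the mean operator to be monotone. Under that weaker hypothesis, no algorithm achieves the rate of Theorem 4.

**Theorem 5.** For every $N$ there are a dimension $d$ and continuous operators $A(\cdot;z)$ on the simplex $\mathcal W\subset(\mathbb R^d,\|\cdot\|_K)$ with the following properties.

- We have $\|A\|_*\le6$, $D\le1$ and $\mathfrak R_N(\mathcal W)\le2/\sqrt N$.
- For every learner using $N$ examples, there is a law $\mathcal D$ under which $\bar A$ is monotone and $\mathbb E\,\mathrm{Gap}_{\rm VI}\ge1/8$.

*Proof.* Each example reveals most bits of a hidden string. This suffices to estimate the operator at any given point, but $N$ examples leave many bits unseen. See Appendix D.2. ∎

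## 5 Comparison with Prior Methods

The table lists guarantees for Lipschitz problems without strong convexity.

| Method | Geometry | Criterion | Rate |
|---|---|---|---|
| Mirror descent (Nemirovski et al., 2009) | needs a mirror map | strong gap | average online regret |
| Stable solvers (Zhang et al., 2021; Lei et al., 2021) | Euclidean, or with a strongly convex regularizer | weak gap | $O(N^{-1/2})$ |
| Recursive regularization (Bassily et al., 2023, 2024) | $\ell_p$, $1\le p\le2$ | strong gap | $\tilde O(N^{-1/2})$ |
| Empirical minimization (Carmon et al., 2024) | any norm on $\mathbb R^d$ | minimization only | $\tilde O(\mathfrak R_N+d/N)$ |
| **MSA (Theorems 1–3)** | **any** | **strong gap** | $\Theta(\Lambda_N)$ |

On Kolmogorov simplices, MSA replaces the regret-based rate $\sqrt{\log(d)/N}$ by $1/\sqrt N$. In the nonreflexive spaces of Section 2.4, it converges at a polynomial rate where regret bounds do not tend to zero. In Euclidean space it matches the known rate.

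Mirror descent keeps two advantages. It is cheaper to run, and it needs convexity only of the mean payoff. Theorem 5 shows that, for variational inequalities, this kind of generality has a statistical price.

## 6 Conclusions and Future Prospects

The strong duality gap of a stochastic convex–concave game is governed by the linear Rademacher complexities of the two strategy sets. Averaging empirical solutions over minibatches attains this rate in expectation and in deviation. Two questions remain open.

- Our sampled variant uses $dN$ calls to a minibatch solver in a general norm. We do not know how many calls are necessary.
- The proof uses the zero-sum structure when it transfers averaging between the players. We do not know the corresponding rate for coarse correlated equilibria of general-sum games.

## Appendix A. Proofs of Theorems 1 and 3(a)

### A.1 Preliminaries

The quantity $\mathfrak R_m(\mathcal K)$ is invariant under translations of $\mathcal K$. Padding with zero functionals shows that $m\mathfrak R_m$ is nondecreasing in $m$. Our choice of $n$ satisfies $3n-1\le N\le4n$, so $\Lambda_n\le4\Lambda_N$.

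Fix $(x_0,y_0)\in\mathcal X\times\mathcal Y$ and replace $f(x,y;z)$ by $f(x,y;z)-\xi(x_0,y_0;z)$. This changes neither $F$ nor the conditions in Algorithm 1. We may therefore assume $|\xi|\le M$.

Let $\mathbb P=\mathcal D^N$. Fix a permutation-invariant event $\mathcal E$ with $\mathbb P(\mathcal E)=e^{-\kappa}>0$, and put

$$
\mathbb Q:=\mathbb P(\cdot\mid\mathcal E),\qquad\beta:=\sqrt{2\kappa/n}.
$$

The examples are exchangeable under $\mathbb Q$. For Theorem 1 it suffices to take $\mathbb Q=\mathbb P$ and $\beta=0$.

For a measurable $\mathcal Y$-valued function $v$ of the sample, write

$$
v_t:=\mathbb E_{\mathbb Q}[v\mid z_{1:t}]=\frac{\mathbb E_{\mathbb P}[v\mathbf 1_{\mathcal E}\mid z_{1:t}]}{\mathbb P(\mathcal E\mid z_{1:t})}.
$$

Both terms on the right are computed by integrating out the remaining examples, with a Bochner integral in the numerator. Set $v_t=y_0$ when the denominator is zero. Then $v_t\in\mathcal Y$ everywhere. If $v$ is permutation invariant, then $v_t$ is a symmetric function of $z_{1:t}$.

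**Lemma 1.** Let $0\le t\le N-n$, and let $W$ be a bounded measurable function of $z_{1:t+n}$. Suppose that $\mathbb E_{\mathbb P}[W\mid z_{1:t}]\le a$, and that changing one of $z_{t+1},\dots,z_{t+n}$ changes $W$ by at most $2c/n$. Then $\mathbb E_{\mathbb Q}W\le a+c\beta$.

In particular, if $x'\in\mathcal X$ and $y'\in\mathcal Y$ are measurable functions of $z_{1:t}$, then

$$
|\mathbb E_{\mathbb Q}\,\xi(x',y';z_{t+1})|\le M\beta. \tag{1}
$$

*Proof.* McDiarmid's bound states that a function $V$ of independent variables with bounded differences $c_i$ satisfies $\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\lambda^2\sum_ic_i^2/8$. Apply it conditionally on $z_{1:t}$. Since $d\mathbb Q/d\mathbb P\le e^\kappa$, Jensen's inequality gives, for $\lambda>0$,

$$
\lambda(\mathbb E_{\mathbb Q}W-a)\le\log\mathbb E_{\mathbb Q}e^{\lambda(W-a)}\le\kappa+\frac{\lambda^2c^2}{2n}.
$$

Optimizing over $\lambda$ proves the first claim. For (1), take $W=\pm\frac1n\sum_{j=1}^n\xi(x',y';z_{t+j})$, with $a=0$ and $c=M$. By exchangeability, all $n$ summands have the same $\mathbb Q$-expectation. ∎

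### A.2 Two Stability Estimates

The first estimate is deterministic and concerns the learner.

**Lemma 2.** Let $x_B\in\mathcal X$ be arbitrary points indexed by the $n$-subsets of $[2n]$. Let $x^{+i}$ and $x^{-i}$ be their averages over $B\ni i$ and over $B\not\ni i$. Then

$$
\frac1{2n}\sum_{i=1}^{2n}\|x^{+i}-x^{-i}\|\le2\mathfrak R_n(\mathcal X).
$$

*Proof.* Choose $g_i$ in the dual unit ball with $\langle g_i,x^{+i}-x^{-i}\rangle=\|x^{+i}-x^{-i}\|$. Draw $B$ uniformly, and put $\tau_i=1$ if $i\in B$ and $\tau_i=-1$ otherwise. Then $x^{+i}-x^{-i}=2\mathbb E[\tau_ix_B]$. The left side therefore equals

$$
\frac1n\mathbb E\Big\langle\sum_i\tau_ig_i,x_B\Big\rangle\le\frac1n\mathbb E\sup_{x\in\mathcal X}\Big\langle\sum_i\tau_ig_i,x\Big\rangle .
$$

Generate $B$ by drawing a uniform perfect matching $\{(a_j,b_j)\}_{j\le n}$ of $[2n]$ and selecting one element of each pair by a fair coin. Given the matching, $\sum_i\tau_ig_i=\sum_j\sigma_j(g_{a_j}-g_{b_j})$ with independent signs $\sigma_j$. Each difference has dual norm at most $2$, and the claim follows. ∎

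The second estimate concerns the opponent. It requires no regularity of $v$.

**Lemma 3.** Let $0\le t\le N-n$. Let $v$ be a measurable $\mathcal Y$-valued function of the sample that is invariant under permutations of $z_{t+1},\dots,z_{t+n}$. Then

$$
\mathbb E_{\mathbb Q}\|v_{t+1}-v_t\|\le2\mathfrak R_n(\mathcal Y)+D_y\beta .
$$

*Proof.* Fix $\varepsilon>0$. By separability, the dual unit ball contains a countable norming set. Select from it, measurably, a functional $g(z_{1:t},z_{t+1})$ whose value at $v_{t+1}-v_t$ is at least $\|v_{t+1}-v_t\|-\varepsilon$. Put

$$
g_j:=g(z_{1:t},z_{t+j}),\qquad\langle\bar g,\cdot\rangle:=\int\langle g(z_{1:t},z),\cdot\rangle\,d\mathcal D(z).
$$

The tower property gives $\mathbb E_{\mathbb Q}\langle g_1,v_{t+1}-v_t\rangle=\mathbb E_{\mathbb Q}\langle g_1,v-v_t\rangle$. Swapping $z_{t+1}$ and $z_{t+j}$ preserves $\mathbb Q$, $v$ and $v_t$. So $g_1$ can be replaced on the right by any $g_j$ with $j\le n$. Also $\mathbb E_{\mathbb Q}\langle\bar g,v-v_t\rangle=0$, because $\bar g$ depends only on $z_{1:t}$. Hence

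$$
\mathbb E_{\mathbb Q}\|v_{t+1}-v_t\|-\varepsilon\le\mathbb E_{\mathbb Q}\Big\langle\frac1n\sum_{j=1}^n(g_j-\bar g),v-v_t\Big\rangle\le\mathbb E_{\mathbb Q}W,
$$

where

$$
W:=\sup_{y\in\mathcal Y}\Big\langle\frac1n\sum_{j=1}^n(g_j-\bar g),y-v_t\Big\rangle .
$$

Under $\mathbb P$ and given $z_{1:t}$, the point $v_t$ is fixed and the $g_j$ are i.i.d. with mean $\bar g$. Symmetrization gives $\mathbb E_{\mathbb P}[W\mid z_{1:t}]\le2\mathfrak R_n(\mathcal Y)$. Changing one $z_{t+j}$ changes $W$ by at most $2D_y/n$. Apply Lemma 1 and let $\varepsilon\to0$. ∎

### A.3 From Training Values to Population Values

The next lemma is the central step. It holds for every solver, whether or not it optimizes anything.

**Lemma 4.** Let $x_B$ be the output of any measurable, order-invariant map from minibatches to $\mathcal X$. Let $\hat x$ be the average of $x_B$ over all $n$-subsets of $[N]$. Then

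$$
\mathbb E_{\mathbb Q}\Psi(\hat x)\le\mathbb E_{\mathbb Q}\Psi_{[n]}(x_{[n]})+2\Lambda_n+(M+G_yD_y)\beta .
$$

*Proof.* Fix $\varepsilon>0$. Let $v$ be the first point of a fixed dense sequence in $\mathcal Y$ with $F(\hat x,v)\ge\Psi(\hat x)-\varepsilon$. Since $\hat x$ is permutation invariant, so is $v$. Let $x^+$ and $x^-$ be the averages of $x_B$ over the $n$-subsets of $[2n]$ that do and do not contain $2n$.

*Step 1: transferring the average.* Averaging $x^+$ over all $N!$ permutations of the sample gives $\hat x$. These permutations preserve $\mathbb Q$ and $v$, so convexity gives $\mathbb E_{\mathbb Q}F(\hat x,v)\le\mathbb E_{\mathbb Q}F(x^+,v)$. The point $x^+$ depends only on $z_{1:2n}$. Conditioning on these examples and using concavity, we obtain

$$
\mathbb E_{\mathbb Q}\Psi(\hat x)-\varepsilon\le\mathbb E_{\mathbb Q}F(x^+,v_{2n})
=\mathbb E_{\mathbb Q}f(x^+,v_{2n};z_{2n})-\mathbb E_{\mathbb Q}\,\xi(x^+,v_{2n};z_{2n}). \tag{2}
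$$

*Step 2: the payoff term.* Fix an $n$-subset $B\subset[2n]$ containing $2n$. For $i\in B$, swapping $z_i$ and $z_{2n}$ preserves $\mathbb Q$, $x_B$ and $v_{2n}$. Averaging over $i\in B$ gives

$$
\mathbb E_{\mathbb Q}f(x_B,v_{2n};z_{2n})=\mathbb E_{\mathbb Q}F_B(x_B,v_{2n})\le\mathbb E_{\mathbb Q}\Psi_B(x_B)=\mathbb E_{\mathbb Q}\Psi_{[n]}(x_{[n]}).
$$

By convexity of $f$ in $x$, the same upper bound holds for $\mathbb E_{\mathbb Q}f(x^+,v_{2n};z_{2n})$.

*Step 3: the noise term.* Assumption 2 gives

$$
-\xi(x^+,v_{2n};z_{2n})\le-\xi(x^-,v_{2n-1};z_{2n})+G_x\|x^+-x^-\|+G_y\|v_{2n}-v_{2n-1}\| .
$$

Take $t=2n-1\le N-n$. We bound the $\mathbb Q$-expectations of the three terms.

- Both $x^-$ and $v_{2n-1}$ depend only on $z_{1:t}$. By (1), the first is at most $M\beta$.
- By exchangeability, $\mathbb E_{\mathbb Q}\|x^{+i}-x^{-i}\|$ is the same for all $i\in[2n]$. By Lemma 2, the second is at most $2G_x\mathfrak R_n(\mathcal X)$.
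- By Lemma 3, the third is at most $2G_y\mathfrak R_n(\mathcal Y)+G_yD_y\beta$.

Substitute these bounds into (2) and let $\varepsilon\to0$. ∎

**Lemma 5.** For every fixed $x\in\mathcal X$,

$$
\mathbb E_{\mathbb Q}\Psi_{[n]}(x)\le\Psi(x)+2G_y\mathfrak R_n(\mathcal Y)+(M+G_yD_y)\beta .
$$

*Proof.* Let $u$ be the first point of a fixed dense sequence in $\mathcal Y$ with $F_{[n]}(x,u)\ge\Psi_{[n]}(x)-\varepsilon$. It is a symmetric function of $z_{1:n}$. Using exchangeability, concavity of $f$ in $y$, and Assumption 2 in turn,

$$
\begin{aligned}
\mathbb E_{\mathbb Q}F_{[n]}(x,u)&=\mathbb E_{\mathbb Q}f(x,u;z_1)\le\mathbb E_{\mathbb Q}f(x,u_1;z_1)\\
&\le\Psi(x)+\mathbb E_{\mathbb Q}\,\xi(x,u_0;z_1)+G_y\mathbb E_{\mathbb Q}\|u_1-u_0\| .
\end{aligned}
$$

Apply (1) and Lemma 3 with $t=0$, and let $\varepsilon\to0$. ∎

### A.4 Completing the Proofs

For MSA we have $\Psi_{[n]}(x_{[n]})\le\Psi_{[n]}(x)+\eta$ for every $x$. Lemmas 4 and 5 therefore give

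$$
\mathbb E_{\mathbb Q}\Psi(\hat x)-\inf\Psi\le\eta+2\Lambda_n+2G_y\mathfrak R_n(\mathcal Y)+2(M+G_yD_y)\beta .
$$

Apply the same bound to $-f$ with the players exchanged. The two left sides sum to $\mathbb E_{\mathbb Q}\mathrm{Err}(\hat x,\hat y)$. Since $n\ge N/4$ and $6\sqrt8<17$,

$$
\mathbb E_{\mathbb Q}\mathrm{Err}(\hat x,\hat y)\le2\eta+6\Lambda_n+6M\beta\le\Gamma(\kappa):=2\eta+24\Lambda_N+17M\sqrt{\kappa/N}. \tag{3}
$$

Taking $\mathcal E$ to be the whole space proves Theorem 1.

For Theorem 3(a), take $\mathcal E=\{\mathrm{Err}(\hat x,\hat y)>\Gamma(\log(1/\delta))\}$, which is permutation invariant. If $\mathbb P(\mathcal E)>\delta$, then $\kappa<\log(1/\delta)$, and (3) gives

$$
\Gamma(\log(1/\delta))<\mathbb E_{\mathbb Q}\mathrm{Err}\le\Gamma(\kappa)\le\Gamma(\log(1/\delta)).
$$

This is a contradiction. ∎

## Appendix B. Proofs of Theorems 2 and 3(b)

Take all $g_i$ equal in the definition of $\mathfrak R_m$. Khintchine's inequality $\mathbb E|\sum_{i\le m}\sigma_i|\ge\sqrt{m/2}$ then gives

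$$
\mathfrak R_m(\mathcal K)\ge\operatorname{diam}(\mathcal K)/\sqrt{8m}. \tag{4}
$$

Both claims are trivial if $M=0$, so assume $M>0$.

*The complexity term.* By symmetry between the players, assume $G_xR\ge\Lambda_N/2$, where $R:=\mathfrak R_N(\mathcal X)$. Choose $N$ functionals in the dual unit ball whose Rademacher average is at least $0.96R$. Repeat each of them three times to obtain $g_1,\dots,g_{3N}$.

Draw $\sigma\in\{\pm1\}^{3N}$ uniformly, and let $\mathcal D_\sigma$ be uniform on the pairs $(i,\sigma_i)$. Set

$$
f(x,y;(i,s)):=-\tfrac{G_x}2s\langle g_i,x\rangle,\qquad\mu:=\frac1{3N}\sum_i\sigma_ig_i .
$$

Both assumptions hold. For any output, $\mathrm{Err}=G_xZ/2$, where $Z:=\sup_x\langle\mu,x\rangle-\langle\mu,\hat x\rangle$.

A sum of three signs is a uniform sign times an independent magnitude with mean $3/2$. Jensen's inequality therefore gives $\mathbb E\sup_x\langle\mu,x\rangle\ge0.48R$. The set $I$ of observed indices is independent of $\sigma$ and has size at most $N$. Given the sample, the signs outside $I$ have mean zero. Hence

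$$
\mathbb E\langle\mu,\hat x\rangle=\frac1{3N}\mathbb E\Big\langle\sum_{i\in I}\sigma_ig_i,\hat x\Big\rangle\le\frac R3 .
$$

Thus $\mathbb EZ\ge R/7$, and some $\sigma$ has $\mathbb E\,\mathrm{Err}\ge G_xR/14\ge\Lambda_N/28$. This proves Theorem 2.

Next, $0\le Z\le V:=\sup_{x,x'}\langle\mu,x-x'\rangle$. Splitting $\mu$ into three blocks gives $\mathbb EV\le2R$. Flipping one sign changes $V$ by at most $2D_x/(3N)$. A function with bounded differences $c_i$ has variance at most $\frac14\sum_ic_i^2$, so (4) gives $\operatorname{Var}V\le D_x^2/(3N)\le8R^2/3$. Hence $\mathbb EZ^2\le7R^2$. By the Paley–Zygmund inequality,

$$
\Pr[Z\ge R/14]\ge\frac{(\mathbb EZ)^2}{4\mathbb EZ^2}\ge\frac1{1372}.
$$

So for some $\sigma$, we have $\mathrm{Err}\ge\Lambda_N/56$ with probability greater than $\delta$.

*The confidence term.* Now assume by symmetry that $G_xD_x\ge M/2$. Choose $g$ in the dual unit ball whose range on $\mathcal X$ has length $b\ge D_x/2$. Let $z\in\{\pm1\}$ have mean $\theta$ or $-\theta$, where $\theta:=\frac12\sqrt{\log(1/\delta)/N}\le\frac12$. Take $f=-\frac{G_x}2z\langle g,x\rangle$.

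At every output, the errors under the two laws sum to $G_x\theta b/2$. The Kullback–Leibler divergence per example is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. So under one of the two laws,

$$
\mathrm{Err}\ge\frac{G_x\theta b}4\ge\frac M{32}\sqrt{\frac{\log(1/\delta)}N}
$$

with probability at least $\frac14\delta^{3/4}>\delta$. Choosing the construction with the larger bound proves Theorem 3(b). ∎

## Appendix C. Proofs of Proposition 1 and the Corollaries

*Proposition 1.* By John's theorem, there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$. Given the data, the sampled average $\tilde x$ is a mean of $T$ independent points with expectation $\hat x$. Hence $\mathbb E\|\tilde x-\hat x\|\le D_x\sqrt{d/T}$, and likewise for $y$. In Hilbert space the factor $d$ is not needed. The gap inherits the Lipschitz constants of $F$, which gives the bound. Finally, $M/\sqrt N\le3\Lambda_N$ by (4). ∎

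*Corollary 1.* For the unit ball, $\mathfrak R_m=\sup\mathbb E\|\frac1m\sum_i\sigma_ig_i\|_*$. If $U^*$ has type $p$, this is $O(m^{1/p-1})$. A space with no type $p>1$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_1^m$ for all $m$ and $\varepsilon>0$ (Pisier, 1973). In that case $\mathfrak R_m=1$ for all $m$. Apply Theorems 1 and 2. ∎

*Corollaries 2 and 3.* Let $\mathcal F$ be a finite indexed class of $\{0,1\}$-valued functions. Equip $\mathbb R^{\mathcal F}$ with the seminorm $\|x\|:=\sup_s|\sum_{h\in\mathcal F}x_hh(s)|$, and pass to the quotient by its kernel. The simplex then has diameter at most $1$. The dual unit ball is the convex hull of the vectors $\pm(h(s))_{h\in\mathcal F}$.

The Rademacher average is convex and even in each $g_i$. So $\mathfrak R_m$ of the simplex equals the worst-case Rademacher complexity of $\mathcal F$ on $m$ points. This is at most $C\sqrt{\mathrm{VC}(\mathcal F)/m}$ (Dudley, 1978).

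For Corollary 2, use the two stated classes and the payoff $\sum_{i,j}x_iy_j\ell(i,j;z)$. For Corollary 3, use the class $\{(a',b)\mapsto\mathbf 1\{h(a')\ne b\}\}_{h\in\mathcal H}$, which has the same VC dimension as $\mathcal H$, and the class $\mathcal C$. The payoff is

$$
f(x,y;a,b)=\Big(\sum_cy_c\,c(a)\Big)\big(\rho(x;a,b)-\alpha\big).
$$

Both payoffs are convex–concave and $1$-Lipschitz in each seminorm, so they are well defined on the quotients. Theorem 1 applies with $G_x=G_y=2$, and $\Psi(\hat x)-\min\Psi\le\mathrm{Err}$. ∎

## Appendix D. Proofs for the Results in Section 4

### D.1 Proof of Theorem 4

We use a Lipschitz form of the representations of Krauss (1985) and Fitzpatrick (1988):

$$
f(w,u;z):=\inf_{\|p\|_*\le G}\ \sup_{v\in\mathcal W}\big\{\langle A(v;z),w-v\rangle+\langle p,v-u\rangle\big\}.
$$

By continuity, both extrema can be taken over countable dense sets, so $f$ is measurable in $z$. The expression in braces is $G$-Lipschitz in $w$ and in $u$, and hence so is $f$. The supremum is jointly convex in $(w,p)$, so $f$ is convex in $w$. The supremum is affine in $u$, so $f$ is concave in $u$.

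Taking $v=u$ gives a lower bound on $f$. Taking $p=A(w;z)$ and using monotonicity gives an upper bound:

$$
\langle A(u;z),w-u\rangle\le f(w,u;z)\le\langle A(w;z),w-u\rangle .
$$

Consequently $\mathrm{Gap}_{\rm VI}(\hat w)\le\Psi(\hat w)$ and $\Psi_B(w_B)\le\eta$. Also $f(w,w;z)=0$, so the normalization of Appendix A.1 already holds with $x_0=y_0$.

Apply Lemma 4 with $\mathcal X=\mathcal Y=\mathcal W$ and $G_x=G_y=2G$. It gives

$$
\mathbb E_{\mathbb Q}\mathrm{Gap}_{\rm VI}(\hat w)\le\eta+8G\mathfrak R_n(\mathcal W)+6GD\beta .
$$

Conclude as in Appendix A.4. ∎

### D.2 Proof of Theorem 5

*Geometry.* The dual unit ball of $\|\cdot\|_K$ is the convex hull of the signed indicators of initial segments. As in Appendix C, $N\mathfrak R_N(\mathcal W)$ is then at most the expected maximum of a simple random walk of length $N$. By Doob's inequality, $\mathfrak R_N(\mathcal W)\le2/\sqrt N$. Clearly $D\le1$.

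Let $d=2^H$, with $H$ chosen below. Index the coordinates by the leaves $\{0,1\}^H$ of a binary tree, in lexicographic order. For a node $b$, let $w(b)$ be the mass of the leaves below it. The functional $w\mapsto w(b)$ has dual norm at most $2$.

*The mean operator.* For a leaf $\omega$, define a convex function in the style of Nemirovski and Yudin (1983):

$$
\Phi_\omega(w):=\max_{0\le j\le H}\Big\{1-w(\omega_{1:j})-\frac j{4H}\Big\}.
$$

It vanishes at the point mass $e_\omega$, and $\Phi_\omega(w)\ge\frac34-w(\omega)$. Let $s_\omega(w)$ be the subgradient given by the first maximizing index. Then $s_\omega$ is monotone and $\|s_\omega\|_*\le2$.

Fix $w$. Let $j_0$ be the first depth with $w(\omega_{1:j_0})<1/(4H)$, or $j_0=H$ if there is none. Every index $j>j_0$ gives a strictly smaller value than $j_0$. So $s_{\omega'}(w)=s_\omega(w)$ whenever $\omega'$ and $\omega$ agree in their first $j_0$ bits.

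At each node, call the child of larger mass *heavy*, breaking ties toward $0$, and call the other child *light*. A step to a light child at least halves the mass. The mass at depth $j_0-1$ is at least $1/(4H)$. Hence at most $L:=\log_2(8H)$ of the first $j_0$ steps of $\omega$ are light.

*The examples.* Put $\pi:=1/(10N)$ and $q:=\pi/L$. Under $\mathcal D_\omega$, an example is of one of two kinds.

- With probability $1-\pi$, it is a copy of $\omega$ with each bit erased independently with probability $q$. Given $w$, complete it to a leaf $\tilde\omega$ by walking down from the root and choosing the heavy child at each erased bit. Set $\tilde A(w;z):=s_{\tilde\omega}(w)$.
- With probability $\pi$, it is a flagged complete copy of $\omega$. Set
$$\tilde A(w;z):=s_\omega(w)+\frac{1-\pi}\pi\big(s_\omega(w)-\mathbb E\,s_{\tilde\omega}(w)\big),$$
where the expectation is over the erasures in the first case.

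In both cases $\tilde A$ is determined by $w$ and $z$, and its mean under $\mathcal D_\omega$ is exactly $s_\omega(w)$. The completion agrees with $\omega$ in its first $j_0$ bits unless one of the light steps among them is erased. That has probability at most $qL=\pi$. So $\|s_\omega(w)-\mathbb E\,s_{\tilde\omega}(w)\|_*\le4\pi$, and $\|\tilde A\|_*\le6$.

To obtain continuity, let $\zeta$ be uniform on $\mathcal W$, put $\tau=1/32$, and define

$$
A(w;z):=\mathbb E_\zeta\,\tilde A((1-\tau)w+\tau\zeta;z).
$$

This is a convolution of a bounded function with an integrable kernel on the affine hull of $\mathcal W$, so it is continuous in $w$. It is still bounded by $6$. Its mean $\bar A(w)=\mathbb E_\zeta\, s_\omega((1-\tau)w+\tau\zeta)$ is monotone.

*The lower bound.* Draw $\omega$ uniformly, and let $\hat w$ be the output of any learner. If no example is flagged, the $J$ bits that are erased in all $N$ examples remain uniform given the data. In that case the conditional mean of $\hat w(\omega)$ is at most $2^{-J}$, and $J\sim\mathrm{Bin}(H,q^N)$. Therefore

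$$
\mathbb E\,\hat w(\omega)\le N\pi+(1-q^N/2)^H .
$$

Since $Hq^N\to\infty$ as $H\to\infty$, we can fix $H$ so that the right side is at most $1/8$.

Take $u=(\hat w+e_\omega)/2$ and $u'=(1-\tau)u+\tau\zeta$. Then $\hat w-u=u-e_\omega$, and $|u(b)-u'(b)|\le\tau$ at every node $b$. The subgradient inequality gives

$$
\langle s_\omega(u'),\hat w-u\rangle\ge\langle s_\omega(u'),u'-e_\omega\rangle-\tau\ge\Phi_\omega(u')-\tau\ge\frac14-\frac{\hat w(\omega)}2-2\tau .
$$

Averaging over $\zeta$, the data and $\omega$ yields $\mathbb E\,\mathrm{Gap}_{\rm VI}(\hat w)\ge\frac14-\frac1{16}-\frac1{16}=\frac18$. So the bound holds for some fixed $\omega$. ∎
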